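\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{pro}{Proposition}
\newtheorem{defi}{Definition}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\Q}{\mathbb Q}
\newcommand{\E}{\mathbb E}
\newcommand{\cP}{\mathcal P}
\newcommand{\cA}{\mathcal A}
\newcommand{\bQ}{\mathbf Q}

\title{Fundamentality of Composite Functionals\\ for Distribution Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Shi, Yu and Zhou developed a learning theory for the composite functionals $\mu\mapsto f(\int g(Q(x))\,d\mu(x))$, where $\mu$ is a probability measure and $Q$ is a polynomial. We ask whether finite sums of these functionals are universal approximators, as sums of ridge functions are for vector inputs. In dimension $d\ge2$ they are not, for any fixed bound on the degree of $Q$, and we find where universality is lost. On measures with at most $k$ atoms, the least degree for which the sums are dense is $\lfloor k/2\rfloor+1$, independently of $d$. For $k=5$ and $k=7$ only, we leave open whether one more degree is needed. The dual statement is a sharp Cram\'er--Wold theorem for random measures. We also construct a noiseless regression problem on measures with $2q$ atoms in which no sum of composite functionals of degree $q$ predicts better than the constant zero.
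\end{abstract}

\noindent{\it Keywords}: Distribution regression, ridge functionals, polynomial features, universal approximation, Cram\'er--Wold theorem.

\section{Introduction}

Ridge functions $x\mapsto g(\xi\cdot x)$ are the building blocks of shallow neural networks and of projection pursuit. Each depends on a single feature of the input, yet their finite sums approximate every continuous function on a compact set. In the terminology of \cite{LP}, they are \emph{fundamental}.

In distribution regression the input is a probability measure $\mu$ on a compact set $\Omega\subset\R^d$, observed through the empirical measure $\hat\mu^n$ of a second-stage sample of size $n$. Shi, Yu and Zhou \cite{SYZ} proposed fully connected neural networks (FNNs) for such inputs. Their networks of type $(1,2)$, for example, have the form
\begin{equation}\label{fnn}
\mu\mapsto c\cdot\sigma\Big(F^{(2)}\int_\Omega\sigma\big(F^{(1)}x-b^{(1)}\big)\,d\mu(x)-b^{(2)}\Big),
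\end{equation}
where $\sigma$ is the ReLU function. The targets in their theory are the \emph{composite functionals}
\begin{equation}\label{comp}
\mu\mapsto f\Big(\int_\Omega g(Q(x))\,d\mu(x)\Big)
\end{equation}
with a polynomial feature $Q$, called \emph{ridge functionals} when $Q$ is linear. They show that these are approximated at the rates of univariate functions.

The name suggests a question. Are ridge functionals fundamental, and if not, which degree of $Q$ is needed? A positive answer would reduce general distribution regression to additive models built from \eqref{comp}. There is no obstruction from separation of points, since the linear projections of $\mu$ already determine $\mu$ \cite{CW}.

\begin{defi}[Additive models of degree $q$]
Let $\cA_q$ be the linear space of all finite sums
\[
\mu\mapsto\sum_{i=1}^N f_i\Big(\int_\Omega g_i(Q_i(x))\,d\mu(x)\Big),
\]
where $N\in\mathbb N$, $f_i,g_i\in C(\R)$, and each $Q_i$ is a polynomial of degree at most $q$.
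\end{defi}

We show that $\cA_q$ loses universality when the input is allowed $2q$ atoms. Apart from two undecided cases, it is universal on measures with fewer atoms. The negative half comes from the identity $\oint g(Q)\,dQ=0$ on a circle, where the differentials $dQ$ span a space of dimension $2q$. Most of the work lies in the positive half, which says that no other mechanism, in any dimension, causes an earlier failure.

\medskip
\noindent\textbf{Notations}: throughout, $d\ge2$, $q\ge1$, and $\Omega\subset\R^d$ is compact with nonempty interior. The space $\cP(\Omega)$ of Borel probability measures carries the Wasserstein topology, and $\cP^{[k]}(\Omega)$ is the compact subset of measures supported on at most $k$ points. Density refers to the uniform norm. We write $\Pi_q$ for the real polynomials of degree at most $q$ on $\R^d$, and $T_\#\mu$ for the image of $\mu$ under a map $T$. A tuple $x=(x_1,\dots,x_k)\in(\R^d)^k$ is a \emph{configuration} if its entries are distinct.

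\section{Main Results}

Call the pair $(q,k)$ \emph{admissible} if
\[
k\le 2q-1\qquad\text{and}\qquad(q,k)\notin\{(3,5),(4,7)\}.
\]

\subsection{Density of sums of composite functionals}

\begin{thm}\label{density}
If $(q,k)$ is admissible, then $\cA_q$ is dense in $C(\cP^{[k]}(\Omega))$. If $k\ge2q$, then it is not.
\end{thm}

The following consequence is immediate.

\begin{cor}
No $\cA_q$ is dense in $C(\cP(\Omega))$. For $k\notin\{5,7\}$, the least $q$ for which $\cA_q$ is dense in $C(\cP^{[k]}(\Omega))$ is $\lfloor k/2\rfloor+1$. For $k\in\{5,7\}$ it is this number or the next.
\end{cor}

For comparison, suppose that every $g_i$ is the identity. By the Stone--Weierstrass theorem, density then holds exactly when moments of degree at most $q$ separate $\cP^{[k]}(\Omega)$, that is, when $q\ge2k-1$. Thus arbitrary inner functions reduce the required degree by an asymptotic factor of exactly four.

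\subsection{A Cram\'er--Wold theorem for random measures}

The dual question is whether the law of a random measure can be recovered by examining one feature at a time.

\begin{thm}\label{cw}
Let $\mu,\mu'$ be random elements of $\cP^{[k]}(\Omega)$ such that $Q_\#\mu$ and $Q_\#\mu'$ have the same law for each $Q\in\Pi_q$. If $(q,k)$ is admissible, then $\mu$ and $\mu'$ have the same law. If $k\ge2q$, their laws can be mutually singular.
\end{thm}

Both positive statements follow from one about labelled points. A compactly supported finite signed measure $\nu$ on $(\R^d)^k$ is called \emph{$q$-null} if
\begin{equation}\label{null}
\int\phi\big(Q(x_1),\dots,Q(x_k)\big)\,d\nu(x)=0\qquad\text{for all }Q\in\Pi_q,\ \phi\in C(\R^k).
\end{equation}

\begin{pro}\label{labelled}
If $(q,k)$ is admissible, every $q$-null measure on $(\R^d)^k$ that is concentrated on configurations is zero.
\end{pro}

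The measure may be singular. In particular, the points are not assumed to be in general position.

\subsection{Distribution regression with additive models}

At $2q$ atoms the failure is complete, even for the least squares risk. With more atoms, it persists when each summand uses up to $d-1$ features jointly.

\begin{thm}\label{regression}
Let $1\le r<d$. There are an integer $k$, equal to $2q$ when $r=1$, and a meta distribution $\rho$ of pairs $(\mu,y)\in\cP^{[k]}(\Omega)\times\{-1,1\}$ with the following properties.
\begin{enumerate}
\item[(i)] The label $y$ is almost surely a Borel function of $\mu$.
\item[(ii)] The label is uniform on $\{-1,1\}$, and it is independent of $\bQ_\#\mu$ for each $\bQ=(Q_1,\dots,Q_r)\in\Pi_q^r$.
\item[(iii)] Let $\Phi(\mu)=\sum_{i=1}^N\Phi_i((\bQ_i)_\#\mu)$ with $\bQ_i\in\Pi_q^r$ and bounded Borel $\Phi_i$. This includes every $\Phi\in\cA_q$. Then, for every $n$,
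\[
\E\big(\Phi(\mu)-y\big)^2\ge1\qquad\text{and}\qquad\E\big(\Phi(\hat\mu^n)-y\big)^2\ge1 .
\]
\item[(iv)] For each $\epsilon>0$, some FNN of the form \eqref{fnn} makes both risks smaller than $\epsilon$ for all large $n$.
\end{enumerate}
\end{thm}

For $q=r=1$ the input has two atoms of different masses on a circle, and the label records whether the shorter arc from the lighter atom to the heavier one runs clockwise. The restriction $r<d$ is necessary, since the $d$ coordinates recover $\mu$.

\section{Related work and discussion}

The functionals \eqref{comp} are those of \cite{SYZ}, where one such functional is the target and their linear span is not considered. For vector inputs, fundamentality of ridge functions with restricted directions is characterized in \cite{LP}. The corresponding sharp Cram\'er--Wold theorem is in \cite{CFR}. The case $q=1$ of our negative result is classical in substance: the frequencies $(\lambda_1\xi,\lambda_2\xi)$ lie on a quadric, so functions of $(\xi\cdot x_1,\xi\cdot x_2)$ satisfy John's equation \cite{John}. These criteria do not decide the case $q\ge2$. After polynomial features are made linear by passing to monomial coordinates, the measures must live on a product of Veronese varieties, and Theorem \ref{density} shows that this constraint changes the answer.

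Networks with unrestricted inner features are universal on $\cP(\Omega)$ \cite{PK}. Theorem \ref{regression}(iv) is an instance of this known fact. Polynomial projections of a single measure underlie the generalized sliced distances of \cite{KNSBR}. For laws of random measures, the closest result we know is that of Piening and Beinert \cite{PB}. They prove that a distance built from linear projections is a metric on empirical laws of empirical measures. Akbari et al.\ \cite{VSW} treat general laws by integrating against an infinite-dimensional family of continuous functions. Theorem \ref{cw} determines what projections of bounded degree can do for general laws. A related uniqueness problem of Aldous, on partial sums of exchangeable sequences, has a negative answer \cite{EZ,Lin}. We know of no earlier result that relates the degree to the number of atoms in either Theorem \ref{density} or Theorem \ref{cw}.

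Two ideas in the proof come from the theory of secant varieties \cite{CC}. Step 1 of Lemma \ref{fibre} is a tangent space computation in the manner of Terracini, and Lemma \ref{trisecant} adapts the trisecant lemma. That theory usually takes generic points. Here the points are arbitrary, and only certain auxiliary weights are generic.

Our main argument needs $2k<q(q+3)/2$. For $q\ge2$ and $k<2q$ this fails only at $(q,k)=(2,3)$, $(3,5)$ and $(4,7)$. The appendix settles the first pair by unique continuation. We have not settled the other two, and we obtain no approximation rates. The threshold also concerns atoms of arbitrary masses. On empirical measures of one fixed size $n$, our results give density when $(q,n)$ is admissible and failure at $n=q(2q+1)$, but they do not locate the transition.

\section{Proof of Main Results}

\subsection{Proof of Theorem \ref{regression}}

Fix an oriented $r$-dimensional sphere $S\subset\Omega$ with volume form $ds$. The restrictions to $S$ of the forms $d\bQ=dQ_1\wedge\dots\wedge dQ_r$, $\bQ\in\Pi_q^r$, span a nonzero finite-dimensional space. Let $e_1\,ds,\dots,e_k\,ds$ be a basis. If $r=1$, then $\Pi_q$ restricts to the trigonometric polynomials of degree at most $q$, so $k=2q$. On $S^k$ put
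\[
d\nu(x)=\Delta(x)\,ds(x_1)\cdots ds(x_k),\qquad\Delta(x)=\det\big(e_i(x_j)\big)_{i,j=1}^k.
\]
The $e_i$ are continuous and linearly independent, so $\nu\ne0$. For smooth $g_1,\dots,g_k$ on $\R^r$,
\begin{equation}\label{det}
\int\prod_{j=1}^k g_j(\bQ(x_j))\,d\nu(x)=\det\Big(\int_S g_j(\bQ)\,e_i\,ds\Big)_{i,j=1}^k .
\end{equation}
Every smooth $r$-form on $\R^r$ is exact, so Stokes' theorem gives $\int_S g_j(\bQ)\,d\bQ=0$ for every $j$. If $d\bQ$ is not identically zero on $S$, its coordinates in the basis therefore give a linear relation among the rows in \eqref{det}, and the determinant vanishes. Such $\bQ$ are dense in $\Pi_q^r$, so \eqref{det} vanishes for all $\bQ$. Hence the image of $\nu$ under $x\mapsto(\bQ(x_j))_{j=1}^k$ is zero.

Draw $x$ from the normalization of $|\nu|$, and set
\[
y=\operatorname{sign}\Delta(x),\qquad\mu=\sum_{j=1}^k\frac{2j}{k(k+1)}\,\delta_{x_j}.
\]
The masses are distinct and the points are almost surely distinct, so $\mu$ determines $x$. This proves (i). We have shown that $\E[y\,\Psi(\bQ_\#\mu)]=0$ for every bounded Borel $\Psi$, which is (ii).

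For $\Phi$ as in (iii), it follows that $\E[y\,\Phi(\mu)]=0$, so the risk equals $1+\E\,\Phi(\mu)^2$. Given $\mu$, the law of $\bQ_\#\hat\mu^n$ depends only on $\bQ_\#\mu$. Thus $\E[y\,\Phi(\hat\mu^n)]=0$ as well, which proves (iii).

The functionals $\exp(\int G\,d\mu)$, $G\in C(\Omega)$, span a dense subalgebra of $C(\cP(\Omega))$. Approximating $G$ and the exponential by shallow ReLU networks shows that the networks \eqref{fnn} are dense in $C(\cP(\Omega))$. They are therefore dense in $L^2$ of the law of $\mu$. Now (iv) follows from (i) and the almost sure convergence $\hat\mu^n\to\mu$. \qed

\subsection{A lemma on generic linear relations}

Let $K\subset\C$ be a subfield. A \emph{$K$-derivation} is a $K$-linear map $\partial:\C\to\C$ satisfying the Leibniz rule. It acts on vectors coordinatewise. Its values on a set that is algebraically independent over $K$ can be prescribed arbitrarily. If $t$ is transcendental over $K$, then $\partial=(\partial t)\,d/dt$ on the algebraic closure of $K(t)$.

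If $K$ is algebraically closed, a subspace $U\subset\C^N$ that is stable under all $K$-derivations has a basis in $K^N$. Indeed, the derivative of a vector in its reduced echelon basis lies in $U$ and has zero pivot entries, so it vanishes.

\begin{lem}\label{trisecant}
Let $K\subset\C$ be algebraically closed, let $E$ be a finite-dimensional $K$-vector space, and let $w_1,\dots,w_k:E\to\C$ be $K$-linear maps, not all zero. Call $w_j$ \emph{moving} if it takes a value outside $K$. Assume that
\begin{enumerate}
\item[(a)] the values of each $w_j$ generate a field of transcendence degree at most one over $K$;
\item[(b)] no two moving maps are proportional over $\C$;
\item[(c)] $\sum_j\lambda_jw_j=0$ for some $\lambda_1,\dots,\lambda_k$ algebraically independent over $K$.
\end{enumerate}
Then there is a nonempty set $I$ of indices of moving maps such that $\bigcap_{j\in I}\ker w_j$ has codimension at most $|I|$ in $E$.
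\end{lem}

\begin{proof}
Discard the zero maps, and use a basis of $E$ to regard the others as vectors in $\C^N$. It suffices to find $I$ and a subspace $U$, stable under all $K$-derivations, that has dimension $|I|$ and contains $w_j$ for $j\in I$.

For each moving $w_j$ choose a coordinate $t_j\notin K$, and write $w_j'=dw_j/dt_j$. Choose $J$ so that $(t_j)_{j\in J}$ is a transcendence basis of $K(w_1,\dots,w_k)$ over $K$. Let $p$ be the rank of $w_1,\dots,w_k$, so that $1\le p<k$. By (c), $\lambda$ lies in a subspace of dimension $k-p$ defined over this field. Comparing transcendence degrees gives $k\le|J|+k-p$, that is, $|J|\ge p$.

Consequently $(w_j)_{j\in J}$ is either linearly dependent, or a basis of the span of all the vectors with $|J|<k$. In both cases there are a nonempty $A\subset J$ and an index $s\notin A$ such that $(w_a)_{a\in A}$ is linearly independent and
\begin{equation}\label{circuit}
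w_s=\sum_{a\in A}c_aw_a,\qquad c_a\ne0\text{ for all }a\in A.
\end{equation}
Put $W=\operatorname{span}\{w_a:a\in A\}$, and choose $K$-derivations $\partial_a$ with $\partial_at_b=\delta_{ab}$ for $a,b\in A$.

\emph{Case 1: the set $I=\{a\in A:w_a'\in W\}$ is nonempty.} For $a\in I$ write $w_a'=\sum_{j\in A}\gamma_jw_j$. Applying $\partial_b$ with $b\in A\setminus I$ gives $\gamma_bw_b'\in W$, so $\gamma_b=0$. Thus $U=\operatorname{span}\{w_a:a\in I\}$ contains $w_a'$ for all $a\in I$. It is stable and has dimension $|I|$.

\emph{Case 2: $w_a'\notin W$ for all $a\in A$.} Applying $\partial_a$ to \eqref{circuit} gives $\partial_aw_s\equiv c_aw_a'$ modulo $W$. So $w_s$ is moving, and $|A|\ge2$ by (b). Since $\partial_aw_s$ is a multiple of $w_s'$,
\[
U:=W+\C w_s'=W+\C w_a'\qquad\text{for every }a\in A.
\]
Take distinct $a,b\in A$ and write $w_a'=\gamma w_b'+\sum_{j\in A}\gamma_jw_j$. Applying $\partial_a$, which kills $w_b'$, gives $w_a''\in U$. Every $K$-derivation thus maps the generators $w_j$ $(j\in A)$ and $w_a'$ into $U$. Since $\dim U=|A|+1$, we may take $I=A\cup\{s\}$.
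\end{proof}

\subsection{Configurations with the same weighted moments}

For $\lambda\in\R^k$ and $x\in(\R^d)^k$ define
\[
M_\lambda(x)=\Big(\sum_{j=1}^k\lambda_jx_j^\alpha\Big)_{|\alpha|\le q}.
\]
Say that $\lambda$ is \emph{generic for $x$} if its entries are algebraically independent over the field $\Q(x)$ generated by the coordinates of $x$. A line is \emph{rich for $x$} if it contains at least $q$ entries of $x$.

\begin{lem}\label{fibre}
Let $(q,k)$ be admissible with $q\ge3$. Let $x\ne z$ be configurations, let $\lambda\in(0,1)^k$ be generic for $x$ and generic for $z$, and suppose that $M_\lambda(x)=M_\lambda(z)$. Then $x$ and $z$ each have exactly one rich line, it is the same line $L$ for both, and every $z_j-x_j$ is zero or parallel to $L$.
\end{lem}

\begin{proof}
Admissibility gives $2k<q(q+3)/2$. It also gives $q\ge4$ if $k\ge q+2$, and $q\ge5$ if $k=2q-1$. Let $K$ be the algebraic closure of $\Q(x)$ in $\C$, and let $E$ be the space of polynomials of degree at most $q$ over $K$. Real lines are identified with their complexifications.

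\emph{Step 1: each $z_i$ has transcendence degree at most one over $K$.}
Apply a $\Q(z)$-derivation with $\partial\lambda_j=\delta_{ij}$ to $M_\lambda(x)=M_\lambda(z)$. Taking linear combinations of the resulting identities gives
\[
P(z_i)=P(x_i)+\sum_j\lambda_j\nabla P(x_j)\cdot\partial x_j\qquad(P\in E).
\]
Fix two of the $d$ variables. The polynomials in $E$ that involve only these variables and have no constant term form a space of dimension $q(q+3)/2>2k$. So it contains some $P\ne0$ with $\nabla P(x_j)=0$ for all $j$. For this $P$ we have $P(z_i)=P(x_i)\in K$. Hence any two coordinates of $z_i$ are algebraically dependent over $K$, as required.

If $z_j\notin K^d$, the polynomials over $K$ that vanish at $z_j$ therefore define an irreducible curve $C_j\subset\C^d$. Put
\[
w_j(P)=P(z_j)-P(x_j).
\]
These maps satisfy (a) and (c) of Lemma \ref{trisecant} on every subspace of $E$. If $z_j\notin K^d$, every $P\in\ker w_j$ is constant on $C_j$.

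We will use the following count. Polynomials of degree at most $s$ restrict to a space of dimension $s+1$ on a line, and of dimension at least $2s+1$ on any other irreducible curve $C$. Indeed, affine functions have at least three different orders of vanishing at a smooth point of such a $C$, so products of $s$ of them have at least $2s+1$. Now let $C$ be any irreducible curve over $K$, and take $p$ lines over $K$ different from $C$. For each line choose an affine function that vanishes on it but not identically on $C$. Considering the multiples of their product, we obtain:
\begin{quote}
$(*)$ Among the elements of $E$ that vanish on the $p$ lines, being constant on $C$ imposes at least $q-p$ independent linear conditions. It imposes at least $2(q-p)$ if $C$ is not a line.
\end{quote}

\emph{Step 2: a rich line exists.}
On $E$ the maps $w_j$ are not all zero, and $w_j$ is moving exactly when $z_j\notin K^d$. If $w_a,w_b$ are moving and $a\ne b$, then $z_a\notin\{x_a,x_b,z_b\}$. Some complex cubic $P$ vanishes at these three points but not at $z_a$. Extending the maps $\C$-linearly, we have $w_a(P)\ne0=w_b(P)$, which proves (b).

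Lemma \ref{trisecant} gives a nonempty $I$ such that being constant on each $C_j$, $j\in I$, imposes at most $|I|\le2q-1$ conditions in total. By $(*)$ these curves are lines. There are at most two distinct ones, since three would impose $q+(q-1)+(q-2)>2q-1$ conditions. If there is one, then $|I|\ge q$. If there are two, then $|I|\ge2q-1$. In either case there are a line $L$ over $K$ and a set $J$ of exactly $q$ indices with
\[
z_j\in L\setminus K^d\qquad(j\in J).
\]

\emph{Step 3: all displacements are along $L$.}
Let $E_0\subset E$ consist of the polynomials vanishing on $L$. There are two cases.

\emph{Case A: all $w_j$ vanish on $E_0$.} A point outside $L$ is separated from any other point by a quadratic vanishing on $L$. So for each $j$, either $x_j=z_j$ or both points lie on $L$.

\emph{Case B: some $w_j$ does not vanish on $E_0$.} If $w_j|_{E_0}$ is moving, then $z_j\notin K^d$ and $z_j\notin L$. There are at most $k-q$ such indices. If there are at least two, then $q\ge4$. Multiplying the cubic of Step 2 by an affine function that vanishes on $L$ but not at $z_a$ then proves (b) on $E_0$.

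Lemma \ref{trisecant} gives a new nonempty set $I$, disjoint from $J$, such that being constant on each $C_j$, $j\in I$, imposes at most $|I|\le k-q\le q-1$ conditions on $E_0$. By $(*)$ with $p=1$, these curves are lines and $|I|=q-1$. Thus $k=2q-1$ and $q\ge5$. Two distinct lines would impose $(q-1)+(q-2)>q-1$ conditions, so the curves are all one line $L'\ne L$.

Suppose an affine function over $K$ vanishes on $L$ and is nonconstant on $L'$. Its multiples in $E_0$ restrict on $L'$ to a $q$-dimensional space with no nonzero constant. This gives $q$ conditions, which is too many. Hence $L'$ is parallel to $L$.

Both lines contain two real points, so they are real, and together they contain all entries of $z$. Let $\pi$ be the orthogonal projection along $L$, with $\pi(L)=\{v\}$ and $\pi(L')=\{v'\}$. The nonnegative quartic $u\mapsto\|\pi u-v\|^2\|\pi u-v'\|^2$ vanishes at every $z_j$. The moments agree and the weights are positive, so it vanishes at every $x_j$. Therefore $\pi z_j-\pi x_j=\varepsilon_j(v-v')$ with $\varepsilon_j\in\{0,\pm1\}$. Equality of first moments gives $\sum_j\varepsilon_j\lambda_j=0$, and genericity forces all $\varepsilon_j=0$.

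\emph{Step 4: uniqueness.}
Suppose that $L''\ne L$ is also rich for $z$. It meets $L$ at most once, and $k\le2q-1$. So it contains one point $z_j$ with $j\in J$, and $q-1\ge2$ entries with indices outside $J$, which lie off $L$. In Case A these entries are also entries of $x$. Then $L''$ is defined over $K$, and so is the point $z_j$ where it meets $L$, a contradiction. In Case B we get $L''=L'$, which does not meet $L$. Thus $L$ is the only rich line for $z$.

By Step 3, $L$ is rich for $x$. Exchanging $x$ and $z$ in the proof shows that $x$ has only one rich line.
\end{proof}

\subsection{Proof of Proposition \ref{labelled}}

The next lemma allows us to condition a null measure on any quantity that weighted moments determine.

\begin{lem}\label{condition}
Let $\nu$ be $q$-null, and let $T$ be a Borel map from $(\R^d)^k$ to a Euclidean space. Suppose that for almost every $\lambda\in(0,1)^k$ there is a Borel set $X_\lambda$ of full $|\nu|$-measure on which $M_\lambda(x)=M_\lambda(z)$ implies $T(x)=T(z)$. Then $h(T)\nu$ is $q$-null for every bounded Borel $h$.
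\end{lem}

\begin{proof}
For a compactly supported finite signed measure $\tau$, consider
\[
\widehat\tau(\lambda,Q)=\int\exp\Big(i\sum_j\lambda_jQ(x_j)\Big)\,d\tau(x).
\]
For fixed $Q$ this is the Fourier transform of the image of $\tau$ under $x\mapsto(Q(x_j))_j$. For fixed $\lambda$ it is the Fourier transform of $(M_\lambda)_\#\tau$. It is analytic, so $\tau$ is $q$-null if and only if $(M_\lambda)_\#\tau=0$ for almost every $\lambda\in(0,1)^k$.

By Lusin's theorem, we may take $X_\lambda$ to be a countable union of compact sets on each of which $h\circ T$ is continuous. On $X_\lambda$ we have $h\circ T=\tilde h\circ M_\lambda$, where $\tilde h$ is bounded and is continuous on the image of each of these compact sets. Extended by zero, $\tilde h$ is Borel. Hence $(M_\lambda)_\#(h(T)\nu)=\tilde h\cdot(M_\lambda)_\#\nu=0$ for almost every $\lambda$.
\end{proof}

We also use the standard fact that $\nu=0$ if its image is zero under a Borel map that is injective on a set of full $|\nu|$-measure.

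\begin{proof}[Proof of Proposition \ref{labelled}]
If $q=1$, then $k=1$ and the assertion is the Cram\'er--Wold theorem. The case $q=2$ is proved in the appendix. Let $q\ge3$.

If $x$ has exactly one rich line, let $\pi_x$ be the linear orthogonal projection along it. Otherwise let $\pi_x$ be the identity. The map
\[
T(x)=(\pi_x,\pi_xx_1,\dots,\pi_xx_k)
\]
is semialgebraic, hence Borel. Let $X_\lambda$ be the set of configurations for which $\lambda$ is generic. Genericity means that for every integer polynomial $R$, the equality $R(x,\lambda)=0$ implies $R(x,\cdot)\equiv0$. This is a Borel condition, and for fixed $x$ it holds for almost every $\lambda$. By Fubini's theorem, $X_\lambda$ has full $|\nu|$-measure for almost every $\lambda$.

Lemmas \ref{fibre} and \ref{condition} show that every $h(T)\nu$ is $q$-null. Taking linear $Q$ in \eqref{null}, we find that for each $\xi\in\R^d$ the image of $\nu$ under
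\[
x\mapsto\big(T(x),\,\xi\cdot x_1,\dots,\xi\cdot x_k\big)
\]
is zero. This map is injective on $\{x:\ker\pi_x\cap\xi^\perp=\{0\}\}$. Since $\dim\ker\pi_x\le1$, that set has full $|\nu|$-measure for almost every $\xi$. Therefore $\nu=0$.
\end{proof}

\subsection{Proof of Theorems \ref{density} and \ref{cw}}

Let $k\ge2q$, and take $\rho$ from Theorem \ref{regression} with $r=1$. If $\cA_q$ were dense in $C(\cP^{[k]}(\Omega))$, then by (i) it would approximate $y$ in mean square, contrary to (iii). By (i) and (ii), the conditional laws of $\mu$ given $y=1$ and given $y=-1$ form the singular pair required in Theorem \ref{cw}.

Now let $(q,k)$ be admissible. We show that a finite signed measure $\tau$ on $\cP^{[k]}(\Omega)$ that annihilates $\cA_q$ is zero. This gives Theorem \ref{density} by the Hahn--Banach theorem, and Theorem \ref{cw} by taking the difference of the two laws.

For fixed $Q$, the functionals $\eta\mapsto\exp(\int g\,d\eta)$ span a dense subalgebra of $C(\cP(Q(\Omega)))$. So the image of $\tau$ under $\mu\mapsto Q_\#\mu$ is zero. For $l\le k$, let $\tau_l$ be the restriction of $\tau$ to measures with exactly $l$ atoms. For $h\in C([0,1]^l)$, define $\nu_{l,h}$ on $\Omega^l$ by
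\begin{equation}\label{lift}
\int\psi\,d\nu_{l,h}=\int\sum_x h\big(\mu\{x_1\},\dots,\mu\{x_l\}\big)\,\psi(x)\,d\tau_l(\mu),
\end{equation}
where $x$ runs over the $l!$ orderings of the atoms of $\mu$.

By Fubini's theorem, almost every $Q\in\Pi_q$ is injective on the support of $|\tau|$-almost every $\mu$. It then preserves the number of atoms and their masses. For such $Q$ and $\psi(x)=\phi(Q(x_1),\dots,Q(x_l))$, the right side of \eqref{lift} is the $\tau$-integral of a bounded Borel function of $Q_\#\mu$, and so it vanishes. By continuity in $Q$, the measure $\nu_{l,h}$ is $q$-null. It is concentrated on configurations, and $(q,l)$ is admissible. Proposition \ref{labelled} gives $\nu_{l,h}=0$.

The products $h(a)\psi(x)$ span a dense subspace of $C([0,1]^l\times\Omega^l)$. We may therefore replace the product in \eqref{lift} by $\Phi(\sum_ja_j\delta_{x_j})$, for any $\Phi\in C(\cP(\Omega))$, and obtain $l!\int\Phi\,d\tau_l=0$. Thus $\tau_l=0$ for every $l$, and $\tau=0$. \qed

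\appendix
\section*{Appendix}

This appendix proves Proposition \ref{labelled} for $q=2$. We use Holmgren's theorem in the following form \cite[\S\S18--21]{Treves}. Consider a square linear system of differential equations with analytic coefficients, and an analytic hypersurface through a point $t^0$. Suppose that the principal symbol at $t^0$ is invertible at the normal to the hypersurface. Then a distribution solution that vanishes on one side of the hypersurface vanishes near $t^0$.

\begin{lem}\label{plane}
Let $\nu$ be a $2$-null measure on $(\R^2)^3$, and write $x_j=(t_j,u_j)$. If $\nu$ is concentrated on the set where $t_1,t_2,t_3$ are distinct, then $\nu=0$.
\end{lem}

\begin{proof}
For $\beta\in\mathbb Z_{\ge0}^3$, let $\nu_\beta$ be the image of $u^\beta\nu/\beta!$ under $x\mapsto t=(t_1,t_2,t_3)$. It suffices to show that all $\nu_\beta$ vanish. By relabelling, it is enough to do so on $V=\{t_1<t_2<t_3\}$. Suppose this fails for some $\beta$ with $|\beta|=m$, and let $b$ be the largest value of $\beta_2$ among such $\beta$.

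Use the feature $Q(t,u)=\frac12(t-s)^2+\epsilon uB(t)$ in \eqref{null}, where $B$ is affine, and differentiate $m$ times at $\epsilon=0$. If $s$ is sufficiently negative, the functions $\frac12(t_j-s)^2$ are coordinates near the supports of the $\nu_\beta$. Their coordinate derivatives are $(t_j-s)^{-1}\partial_j$. Since $\phi$ can be any smooth function, we obtain the distributional identity
\begin{equation}\label{pde}
\sum_{|\beta|=m}\ \prod_{j=1}^3\Big(\partial_j\circ\frac1{t_j-s}\Big)^{\beta_j}\Big[B(t_1)^{\beta_1}B(t_2)^{\beta_2}B(t_3)^{\beta_3}\,\nu_\beta\Big]=0. \tag{A.1}
\end{equation}
By induction on $a$,
\[
\Big(\partial_j\circ\frac1{t_j-s}\Big)^a=\sum_{l=0}^ac_{a,l}\,(t_j-s)^{l-2a}\,\partial_j^l,
\]
where $c_{a,a}=1$ and $c_{a,0}=(-1)^a(2a-1)!!\ne0$.

Insert these expansions in \eqref{pde}, restrict to $V$, and multiply by $(t_1-s)^{2m}(t_2-s)^{2b}(t_3-s)^{2m}$. The result has the form $\sum_ls^lU_l=0$ for finitely many distributions $U_l$ independent of $s$. Hence each $U_l=0$, and so $\sum_lt_2^lU_l=0$. In other words, we may substitute $s=t_2$ in the coefficients. Only the terms with $\beta_2=b$ and no derivative in $t_2$ survive. With $p=m-b$, this gives
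\[
B(t_2)^b\sum_{a=0}^p\Big(\frac{B(t_1)}{t_1-t_2}\Big)^a\Big(\frac{B(t_3)}{t_3-t_2}\Big)^{p-a}\partial_1^a\partial_3^{p-a}\,\nu_{(a,b,p-a)}+\dots=0
\]
on $V$. The omitted terms have order less than $p$, have analytic coefficients, and involve the same $p+1$ measures.

The union of the supports of these measures in $V$ is nonempty, bounded and relatively closed. The function $H(t)=(t_2-t_1)(t_3-t_2)$ is positive on $V$ and zero on its boundary. So it attains its maximum over that union at some $t^0\in V$.

Choose $p+1$ affine functions $B$, nonzero at $t_1^0,t_2^0,t_3^0$, with distinct ratios $B(t_1^0)/B(t_3^0)$. They give a square system. By Vandermonde's formula, the determinant of its principal symbol at $(t^0,\eta)$ is a nonzero multiple of $(\eta_1\eta_3)^{p(p+1)/2}$. This is nonzero at $\eta=\nabla H(t^0)$, and the measures vanish in $V$ where $H>H(t^0)$. By Holmgren's theorem, or directly if $p=0$, they vanish near $t^0$. This contradicts the choice of $t^0$.
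\end{proof}

\begin{proof}[Proof of Proposition \ref{labelled} for $q=2$]
Taking a product with point masses at distinct distant points, we may assume $k=3$. Let $T(x)$ be the affine hull of $x_1,x_2,x_3$, encoded by the orthogonal projection onto it. For positive $\lambda$, this hull is the common zero set of the affine functions $\ell$ with $\sum_j\lambda_j\ell(x_j)^2=0$. So it is determined by $M_\lambda(x)$, and every $h(T)\nu$ is $2$-null by Lemma \ref{condition}.

By Fubini's theorem there is a linear map $\pi:\R^d\to\R^2$ such that, for $|\nu|$-almost every $x$, the map $\pi$ is injective on $T(x)$ and the points $\pi x_j$ have distinct first coordinates. The image of $h(T)\nu$ under $x\mapsto(\pi x_j)_j$ is $2$-null, so it is zero by Lemma \ref{plane}. Hence the image of $\nu$ under $x\mapsto(T(x),\pi x_1,\pi x_2,\pi x_3)$ is zero. This map is injective on a set of full measure, so $\nu=0$.
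\end{proof}

\end{document}
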